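# Open-loop tubes under feedback in nonlinear stochastic MPC: A sharp cubic bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear stochastic model predictive control (SMPC) with indirect feedback relies on a tube that contains the state with probability $p$ under every causal policy. We determine how much larger such a tube can be than one that only covers input sequences fixed in advance. We consider dynamics that are $L$-Lipschitz in the state with $L\ge1$, additive noise, and $p\ge0.9$. Tubes must hold for all initial states and all independent zero-mean noise in $\mathbb R^n$ with second moment at most one. First, we show that an open-loop tube of radius $R$ yields a closed-loop tube of radius $14R+156(L-1)R^3$, regardless of dimension and horizon. Then, for $L\in[1,2]$ and $R\ge 2/(1-p)$, we show that this bound is attained up to a factor depending only on $p$. We also give a variance inflation under which open-loop sets of any shape remain valid in closed loop. Finally, an example shows that SMPC with a quadratic cost can itself produce the cubic gap and violate its constraints with probability one.

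## I. Introduction

SMPC enforces chance constraints by keeping a nominal state away from the boundary of the constraint set. The required margin is described by a probabilistic reachable set (PRS). For linear dynamics, the difference between the true and nominal states does not depend on the optimized inputs. A PRS computed for one input sequence is therefore valid in closed loop [2].

Köhler and Zeilinger [1] extended this approach to nonlinear systems by requiring a PRS that is valid under *every causal policy*. We ask what this requirement costs. If a tube is valid for every input sequence fixed in advance, how far can feedback move the state out of it?

### A. Related work

*Tubes from contraction and Lipschitz conditions:* Stochastic contraction theory bounds the distance between noisy and nominal trajectories [3], [4]. For a constant metric with rate $\rho$ and noise with second moment $\sigma^2$ in that metric, [1, Thm. 4] gives the radius $\sigma/\sqrt{(1-\rho)(1-p)}$ for all causal policies. A better dependence on $p$ is available for sub-Gaussian noise [5] and for diffusions with time-varying metrics and open-loop inputs [6]. These results start from a one-step or differential condition on the dynamics. They do not compare the smallest open-loop and closed-loop tubes of a given system.

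*Validation before deployment:* Margins can also be tuned by offline simulation [7]. The example in [1, Sec. VIII] warns that the result depends on the simulated input. Conformal designs treat this mismatch by assuming a bound on the coverage gap [8]. Closest to our question, Nazeri, Soudjani, and Abate [9] show that feedback can invalidate sampled one-step reachable sets, and they bound the loss of coverage using the noise density. In our setting, every initial state, input sequence, and admissible distribution has already been accounted for. Only the dependence of the input on past noise remains, and its effect accumulates over an unbounded horizon.

In stochastic optimization, such a comparison is called an adaptivity gap [10]. To our knowledge, its size has not been determined for the tubes of Lipschitz nonlinear systems.

### B. Contribution

Consider $L$-Lipschitz dynamics with $L\geq1$, additive noise that may act in any direction, and $p\ge0.9$. Let $R$ be an open-loop radius for all independent zero-mean noise with second moment at most $s^2$. Let the actual noise have second moment at most $\sigma^2\le s^2$.

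- The closed-loop radius is at most an absolute constant times $R+(L-1)R^3\sigma^2/s^4$ (Thm. 1).
- For $L\in[1,2]$ and $R\ge2s/(1-p)$, this is sharp jointly in $R,L,s,\sigma$, up to a factor depending only on $p$ (Thm. 2).
- If $s^2\ge53\sqrt L\,R\sigma$, any open-loop PRS inside the tube is a closed-loop PRS without enlargement (Thm. 3).
- The SMPC of [1] can fail if it is given an open-loop tube, even after the radius is enlarged to order $R^3$ (Thm. 4).

For $s=\sigma$, the worst-case closed-loop radius is thus linear in $R$ when $L=1$ and cubic for every $L>1$. For dynamics affine in the state and $L>1$, it is quadratic (Cor. 1, Rem. 2).

The proofs use several classical ideas: the two-point laws that are extremal for Cantelli's inequality, chaining of local contractions [11], and, in the spirit of Datko [12], deducing decay from a bounded response. The examples rectify noise by feedback, as feedback-controlled ratchets do [13].

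*Outline:* Section II states the problem. Sections III and IV prove the upper and lower bounds, and Section V treats variance inflation. A discussion (Sec. VI), the SMPC example (Sec. VII), and a conclusion (Sec. VIII) follow. The Appendix considers noise confined to a subspace.

*Notation:* The Euclidean norm is $\|\cdot\|$, the closed unit ball is $\mathbb B$, and $\oplus$ is the Minkowski sum. We write $u(a:b)$ for $(u(a),\dots,u(b))$. The *energy* of a sequence $d$ is $\sum_j\|d(j)\|^2$.

## II. Problem formulation

We consider a system and its nominal counterpart,
$$
x(k+1)=f(x(k),u(k))+w(k),\qquad z(k+1)=f(z(k),u(k)),\tag{1}
$$
with $x(0)=z(0)=x_0\in\mathbb R^n$, continuous $f$, and inputs in a compact set $\mathbb U$. The error is $e=x-z$. For a given input sequence, $\phi_{k,j}$ denotes the nominal flow from time $j$ to time $k$.

**Assumption 1** (Dynamics and probability level). There is an $L\ge1$ such that $\|f(x,u)-f(x',u)\|\le L\|x-x'\|$ for all $x,x'\in\mathbb R^n$, $u\in\mathbb U$. Moreover, $\delta:=1-p\in(0,0.1]$.

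For $\sigma>0$, let $\mathcal W_\sigma$ be the class of independent sequences $w(k)\in\mathbb R^n$ with $\mathbb E[w(k)]=0$ and $\mathbb E\|w(k)\|^2\le\sigma^2$. As in [1], the distributions may be unbounded and time-varying.

**Definition 1** (PRS). Closed sets $\mathcal R_k=\mathcal R_k(x_0,u(0:k-1))$ with Borel graph are *open-loop PRS* for $\mathcal W_\sigma$ if
$$
\Pr[x(k)\in\mathcal R_k]\ge p\tag{2}
$$
for all $x_0$, $k$, $w\in\mathcal W_\sigma$, and all deterministic input sequences. They are *closed-loop PRS* if (2) also holds for all measurable causal policies $u(k)=\pi_k(w(0:k-1))\in\mathbb U$.

Let $r_{\rm ol}(\sigma)$ and $r_{\rm cl}(\sigma)$ be the smallest radii $r$ for which $\{z(k)\}\oplus r\mathbb B$ are open-loop and closed-loop PRS, respectively. They are infinite if no such radius exists.

**Assumption 2** (Open-loop tube). For some $s,R>0$, there are open-loop PRS $\mathcal R_k\subseteq\{z(k)\}\oplus R\mathbb B$ for $\mathcal W_s$.

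Such sets exist exactly when $r_{\rm ol}(s)\le R$. Our goal is to bound $r_{\rm cl}(\sigma)$ from this information alone.

**Remark 1** (Covariance bounds). In [1], the noise is $Gw$ with $\mathbb E[ww^\top]\preceq\Sigma_{\rm w}$. If $G\Sigma_{\rm w}G^\top\succ0$, choose coordinates in which this matrix is the identity. The resulting noise class lies between $\mathcal W_1$ and $\mathcal W_{\sqrt n}$, so Theorem 1 below applies with $s=1$ and $\sigma=\sqrt n$.

## III. From open-loop to closed-loop tubes

We first extract deterministic statements from Assumption 2. They hold for every input sequence, and hence for the sequence that a policy realizes.

### A. Trajectories contained in an open-loop PRS

For deterministic inputs, noise in $\mathcal W_s$, and any point $a$, condition (2) implies
$$
\Pr[x(k)=a]>\delta\quad\Longrightarrow\quad a\in\mathcal R_k.\tag{3}
$$
For $d\neq0$, let $\mathcal Q(d,s)$ be the law that takes the value $d$ with probability $s^2/(s^2+\|d\|^2)$ and the value $-s^2d/\|d\|^2$ otherwise. Let $\mathcal Q(0,s)$ be the point mass at zero. These laws have mean zero, second moment at most $s^2$, and mass at least $\exp(-\|d\|^2/s^2)$ at $d$.

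We define
$$
K:=\sqrt\delta\,R/s,\qquad T:=\lceil12K^2\rceil,
$$
and consider deterministically disturbed trajectories
$$
y(j+1)=f(y(j),u(j))+d(j),\qquad y(0)=x_0.\tag{4}
$$

**Proposition 1.** Let Assumptions 1–2 hold. Then $K\ge1$, so that $T\le13K^2$ and $R\ge3s$. For every input sequence:

a) If $d(0:k-1)$ has energy at most $2s^2$, then $y(k)\in\mathcal R_k$.

b) If two nominal trajectories satisfy $\|z(j)-z'(j)\|\le2R$ for $1\le j\le T$, then $\|z(k)-z'(k)\|\le R$ for all $k\ge T$.

*Proof.* Let $s\le\|a\|<s/\sqrt\delta$. Take $w(0)=\pm a$ with probability $s^2/(2\|a\|^2)$ each, and $w(0)=0$ otherwise. Then $\|e(1)\|=\|a\|$ with probability greater than $\delta$, so $\|a\|\le R$. This gives $K\ge1$.

**Part a):** Take independent $w(j)\sim\mathcal Q(d(j),s)$. Then $\Pr[x(k)=y(k)]\ge\exp(-2)>\delta$, and (3) applies.

**Part b):** Set $\beta=s^2/(8R^2)$, so that $T=\lceil1.5\delta/\beta\rceil$. Let $\varsigma_j$ be independent, equal to $\pm1$ with probability $\beta$ each, and zero otherwise. Define
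$$
w(j)=\varsigma_j\,\big(z'(j+1)-z(j+1)\big),\qquad 0\le j<T,
$$
and $w(j)=0$ afterwards. This noise lies in $\mathcal W_s$.

Start at $z(0)$. If one $\varsigma_j$ equals $1$ and all others vanish, the state follows $z$, jumps to $z'$, and remains on $z'$. This event has probability
$$
T\beta(1-2\beta)^{T-1}\ge T\beta\,\big(1-2(T-1)\beta\big)\ge1.5\,\delta(1-3\delta)>\delta .
$$
By (3), $z'(k)\in\mathcal R_k$ for all $k\ge T$. ∎

Since $x_0$ and the inputs are arbitrary, Proposition 1 can be applied from any starting time.

### B. A deterministic error bound

Define the discounted energy
$$
\mathcal E_k(d):=\sum_{j=0}^{k-1}2^{-\lfloor(k-1-j)/T\rfloor}\|d(j)\|^2 .
$$
Its weights sum to at most $2T$.

**Proposition 2.** Let Assumptions 1–2 hold. For all $x_0$, $u$, $d$, and $k$, the trajectory (4) satisfies
$$
\|y(k)-z(k)\|\le R\left(3+\frac{L+2}{2s^2}\,\mathcal E_k(d)\right).\tag{5}
$$

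*Proof.* Fix an infinite input sequence.

**Part I (a chain metric):** Call $a,b$ *linked at time $j$* if $\|\phi_{k,j}(a)-\phi_{k,j}(b)\|\le R$ for all $k\ge j$. Let $D_j(a,b)$ be the least number of links in a chain from $a$ to $b$, with $D_j(a,a)=0$. Then $D_j$ satisfies the triangle inequality and does not increase along the nominal flow. Also, $\|a-b\|\le R\,D_j(a,b)$.

The endpoints of two consecutive links stay within distance $2R$. By Proposition 1b), they are linked $T$ steps later. Hence
$$
D_{j+T}\big(\phi_{j+T,j}(a),\phi_{j+T,j}(b)\big)\le\lceil D_j(a,b)/2\rceil.\tag{6}
$$

Now let $\|a-b\|\le\sqrt2s/L$, which implies $\|a-b\|\le R$. The single disturbance $f(b,u(j))-f(a,u(j))$ has energy at most $2s^2$. It moves the trajectory from $a$ onto the nominal trajectory from $b$. By Proposition 1a), $a$ and $b$ are linked. Subdividing a segment gives, for arbitrary $a,b$,
$$
D_j(a,b)\le1+L\|a-b\|/(\sqrt2s).\tag{7}
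$$

**Part II (one time window):** Set $c=(L+2)/(2s^2)$. We claim that, for $t\le k$,
$$
D_k\big(y(k),\phi_{k,t}(y(t))\big)\le1+c\sum_{j=t}^{k-1}\|d(j)\|^2.\tag{8}
$$
Divide $\{t,\dots,k-1\}$ from the left into blocks, closing a block as soon as its energy exceeds $2s^2$.

Consider a closed block $\{i,\dots,j\}$ with energy $E$. Without $d(j)$, its energy is at most $2s^2$. By Proposition 1a), $f(y(j),u(j))$ and $\phi_{j+1,i}(y(i))$ are linked at time $j+1$. Applying (7) to the last disturbance gives
$$
D_{j+1}\big(y(j+1),\phi_{j+1,i}(y(i))\big)\le2+L\sqrt{E/(2s^2)}\le cE .
$$
An unfinished last block contributes at most one link, again by Proposition 1a). Propagating all these bounds to time $k$ and adding them proves (8).

**Part III (recursion):** Let $n_k=D_k(y(k),z(k))$. For $k\le T$, (8) gives $n_k\le1+c\,\mathcal E_k(d)$. For $k>T$, (6) and (8) give
$$
n_k\le\tfrac12n_{k-T}+\tfrac32+c\sum_{j=k-T}^{k-1}\|d(j)\|^2 .
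$$
Induction yields $n_k\le3+c\,\mathcal E_k(d)$, which implies (5). ∎

### C. The closed-loop radius

Applying (5) with $d=w$ would ignore the zero mean of the noise. To obtain the correct dependence on $L$, we apply it to a filtered trajectory.

**Theorem 1.** Let Assumptions 1–2 hold. For every $\sigma>0$,
$$
r_{\rm cl}(\sigma)\le\left(3+11\frac\sigma s\right)R+156\,(L-1)\frac{R^3\sigma^2}{s^4}.\tag{9}
$$

*Proof.* Fix a causal policy and $w\in\mathcal W_\sigma$. All flows below use the realized inputs. Set $\alpha=1-L^{-2}$.

**Case $\alpha\le1/(4T)$:** Here $L^{2T}\le(1-\alpha T)^{-1}\le4/3$. Nominal trajectories that start within distance $\sqrt3R$ therefore stay within $2R$ for $T$ steps. Proposition 1b) and subdivision of a segment give
$$
\|\phi_{t+T,t}(a)-\phi_{t+T,t}(b)\|\le R+\|a-b\|/\sqrt3.\tag{10}
$$
Let $t=\max\{k-T,0\}$ and $\zeta_k=x(k)-\phi_{k,t}(x(t))$. For $j\ge t$, the quantities $x(j)$, $u(j)$, and $\phi_{j,t}(x(t))$ are functions of $w(0:j-1)$. The cross term with $w(j)$ thus has mean zero, and
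$$
\mathbb E\|x(j+1)-\phi_{j+1,t}(x(t))\|^2\le L^2\,\mathbb E\|x(j)-\phi_{j,t}(x(t))\|^2+\sigma^2 .
$$
Hence $\mathbb E\|\zeta_k\|^2\le4T\sigma^2/3$.

For $k\le T$ we have $e(k)=\zeta_k$. For $k>T$, (10) gives $\|e(k)\|\le R+\|e(k-T)\|/\sqrt3+\|\zeta_k\|$. Iterating and using $(1-1/\sqrt3)^{-1}\le2.4$, we obtain
$$
\|e(k)\|\le2.4R+Z,\qquad \sqrt{\mathbb E[Z^2]}\le2.4\,\sigma\sqrt{4T/3}.
$$
Since $T\le13\delta R^2/s^2$, Markov's inequality gives $Z\le10R\sigma/s$ with probability at least $p$.

**Case $\alpha>1/(4T)$:** Define $y$ by (4) with
$$
d(j)=\alpha g(j),\qquad g(j):=x(j+1)-f(y(j),u(j)).
$$
Then $x(j+1)-y(j+1)=(1-\alpha)g(j)$ and
$$
g(j)=f(x(j),u(j))-f(y(j),u(j))+w(j).
$$
The cross term again has mean zero. Since $L^2(1-\alpha)=1$ and $g(0)=w(0)$,
$$
\mathbb E\|g(j)\|^2\le(1-\alpha)\,\mathbb E\|g(j-1)\|^2+\sigma^2,\qquad\text{so}\qquad\mathbb E\|g(j)\|^2\le\sigma^2/\alpha .
$$
It follows that $\mathbb E\|x(k)-y(k)\|^2\le4T\sigma^2$ and $\mathbb E[\mathcal E_k(d)]\le2T\alpha\sigma^2$. Apply Markov's inequality to each at level $\delta/2$. With probability at least $p$,
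$$
\|x(k)-y(k)\|\le\sqrt{104}\,R\sigma/s,\qquad\mathcal E_k(d)\le52\,\alpha R^2\sigma^2/s^2 .
$$
Now (9) follows from (5), because $(L+2)\alpha=(L-1)(L+1)(L+2)/L^2\le6(L-1)$. ∎

For $\sigma=s=1$, the bound is $14R+156(L-1)R^3$. The exponent improves if the open-loop radius is proportional to the noise level.

**Corollary 1.** Let Assumption 1 hold with $f(x,u)=F(u)x+b(u)$, and let $r_{\rm ol}(\sigma)\le R$. Then
$$
r_{\rm cl}(\sigma)\le11R+44\sqrt{L-1}\,R^2/\sigma .
$$

*Proof.* For deterministic inputs, the error is linear in $w$. Hence $r_{\rm ol}(c\sigma)\le cR$ for all $c>0$. Theorem 1 gives $r_{\rm cl}(\sigma)\le11R+3cR+156(L-1)R^3/(c\sigma^2)$. Take the infimum over $c$. ∎

## IV. Sharpness

We construct a system with a bottleneck in which the state is highly sensitive to noise. Under any fixed input sequence, the state soon leaves the bottleneck. Feedback can use the noise to hold it there forever.

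### A. A system with a bottleneck

Let $\gamma\in(0,1]$ and $r\ge10/\gamma$. Set $A=10/\gamma$, $H=\gamma r\ge10$, and $\lambda=1-r^{-2}$. Define
$$
\Psi(v)=v+HA\operatorname{arsinh}(v/A),\qquad q(v)=(1+v^2/A^2)^{-1/2},
$$
so that $\Psi'=1+Hq\ge1$. Finally, let
$$
\theta(v)=\Psi^{-1}\big(\lambda\Psi(v)+\Psi(\gamma)\big),\qquad v^\star=\Psi^{-1}\big(r^2\Psi(\gamma)\big).
$$
By construction,
$$
\theta(0)=\gamma,\qquad\Psi(\theta(v))-\Psi(v^\star)=\lambda\big(\Psi(v)-\Psi(v^\star)\big).\tag{11}
$$
We consider the planar dynamics
$$
f(x,u)=\big(0,\ \theta(x_2-ux_1)\big).\tag{12}
$$

**Proposition 3.** With these definitions:

a) $0<\theta'\le\exp(0.11\gamma^2)$.

b) $v^\star\ge\gamma^2r^3/2$ and $\Psi(v^\star)\le2v^\star$.

c) System (12) satisfies $\mathbb E\|e(k)\|\le70r$ for all $x_0$, $k$, $w\in\mathcal W_1$, and all deterministic inputs in $[-1,1]$.

*Proof.* The function $1/q$ is $(1/A)$-Lipschitz and $q\le1$. Hence
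$$
|q'|\le q^2/A,\qquad|q(b+\xi)-q(b)|\le q(b)|\xi|/A.\tag{13}
$$
By the first inequality, $\log q$ and $\log\Psi'$ are $1/(AH)$-Lipschitz as functions of $m=\Psi(v)$. Also, $q\ge0.99$ on $[0,\gamma]$, so $0.99H\gamma\le\Psi(\gamma)\le1.1H\gamma$.

Write $\hat v=\Psi^{-1}(\lambda\Psi(v))$. The interval $[\hat v,\theta(v)]$ has length $\Psi(\gamma)$ in the coordinate $m$. On this interval, $q$ and $\Psi'$ therefore vary by a factor of at most $\exp(0.11\gamma^2)$.

**Part a):** Since $|\hat v|\le|v|$, we have $\Psi'(v)\le\Psi'(\hat v)\le\exp(0.11\gamma^2)\Psi'(\theta(v))$. The claim follows from $\theta'(v)=\lambda\Psi'(v)/\Psi'(\theta(v))$.

**Part b):** Let $\tilde v=\gamma^2r^3/2=H^2r/2$. For $H\ge10$ we have $10\operatorname{arsinh}(H^3/20)\le0.49H^2$, as is seen by checking $H=10$ and comparing derivatives. Thus
$$
\Psi(\tilde v)=\tilde v+10r\operatorname{arsinh}(H^3/20)\le0.99H^2r\le\Psi(v^\star).
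$$
This gives $v^\star\ge\tilde v$ and $\Psi(\tilde v)\le2\tilde v$. The second claim follows because $\Psi(v)/v$ decreases for $v>0$.

**Part c):** Let $v_j=x_2(j)-u(j)x_1(j)$ and $b_j=\theta(v_j)$. Then
$$
v_{j+1}=b_j+\xi_j,\qquad\xi_j=w_2(j)-u(j+1)w_1(j).
$$
Since the inputs are deterministic, the $\xi_j$ are independent, with $\mathbb E[\xi_j]=0$ and $\mathbb E[\xi_j^2]\le2$. The nominal counterpart satisfies $\bar v_{j+1}=\theta(\bar v_j)$ and $\bar v_0=v_0$.

**(i) Time spent in the bottleneck.** We show that
$$
U_k:=\sum_{j<k}\lambda^{k-1-j}\,\mathbb E[q(b_j)]\le400/\gamma^2.\tag{14}
$$
Let $\Lambda(v)=\int_0^vq(t)^{3/2}\,dt$. This function is increasing and $|\Lambda|\le3A$. Its derivative with respect to $m$ is $\omega=q^{3/2}/(1+Hq)$, which decreases for $m\ge0$.

For $v\ge0$, concavity in $m$ gives $\Lambda(\hat v)\ge\lambda\Lambda(v)$. For $v<0$, monotonicity gives $\Lambda(\hat v)\ge\Lambda(v)$. In both cases,
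$$
\Lambda(\hat v)\ge\Lambda(v)-3A/r^2.
$$

Next, $H\omega\ge(q-H^{-2})/2$. This is trivial for $q<H^{-2}$, and otherwise follows from $1+Hq\le2H\sqrt q$. On $[\hat v,\theta(v)]$ we have $q\ge0.89\,q(\theta(v))$. Integrating $\omega$ over this interval gives
$$
\Lambda(\theta(v))\ge\Lambda(\hat v)+0.44\,\gamma\,q(\theta(v))-A/(20r^2).
$$

Finally, (13) implies $|\Lambda'(b+\xi)-\Lambda'(b)|\le\frac32q(b)|\xi|/A$. For fixed $b$, it follows that
$$
\mathbb E[\Lambda(b+\xi_j)]\ge\Lambda(b)-0.15\,\gamma\,q(b).
$$

With $a_j=\mathbb E[\Lambda(v_j)]$, these three estimates yield
$$
\tfrac\gamma4\,\mathbb E[q(b_j)]\le a_{j+1}-a_j+4A/r^2 .
$$
The sum $\sum_{j<k}\lambda^{k-1-j}(a_{j+1}-a_j)$ equals $a_k$ minus a convex combination of $a_0,\dots,a_{k-1}$. It is therefore at most $6A$. Hence $\gamma U_k/4\le10A$, which is (14).

**(ii) Error bound.** Let $\Delta_j=\Psi(v_j)-\Psi(\bar v_j)$. By (11) and (13),
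$$
\Delta_{j+1}=\lambda\Delta_j+\xi_j+Hq(b_j)\xi_j+\varepsilon_j,\qquad|\varepsilon_j|\le Hq(b_j)\xi_j^2/(2A),
$$
and $\Delta_0=0$. Both $\xi_j$ and $q(b_j)\xi_j$ are martingale differences. Orthogonality, $q^2\le q$, and (14) give
$$
\mathbb E|\Delta_k|\le\sqrt2\,r+H\sqrt{2U_k}+HU_k/A\le\big(\sqrt2+\sqrt{800}+40\big)r\le69.7r .
$$
Since $\Psi'\ge1$, we have $|\theta(v_k)-\theta(\bar v_k)|\le|\Delta_k|$. Thus $\mathbb E\|e(k+1)\|\le1+69.7r\le70r$. ∎

### B. Matching lower bound

**Theorem 2.** Let $\delta\in(0,0.1]$, $L\in[1,2]$, $0<\sigma\le s$, and $R\ge2s/\delta$. There is a system with $n\le2$ that satisfies Assumptions 1–2 and
$$
r_{\rm cl}(\sigma)\ge c_p\left(R+(L-1)\frac{R^3\sigma^2}{s^4}\right),\qquad c_p=\frac{(\delta/70)^3}{101}.
$$

*Proof.* By rescaling the state, we may assume $s=1$. Set $r=\delta R/70$ and $\gamma=\sigma\sqrt{L-1}$. By Markov's inequality, the open-loop bound $\mathbb E\|e(k)\|\le70r$ implies Assumption 2. It suffices to find a system with this bound and $r_{\rm cl}(\sigma)\ge(r+\gamma^2r^3)/101$.

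**Case $\gamma r\ge10$:** Use (12) with $\mathbb U=[-\sqrt{L-1},\sqrt{L-1}]$. By Proposition 3a), its Lipschitz constant is at most $\sqrt L\exp(0.11(L-1))\le L$. Proposition 3c) gives the open-loop bound.

Take $x_0=0$, noise $w(k)=(\pm\sigma,0)$ with independent fair signs, and the policy $u(k)=\sqrt{L-1}\,\operatorname{sign}x_1(k)$. Then $u(k)x_1(k)=\gamma$ for $k\ge1$. Since $\theta(0)=\gamma$, we obtain $x_2(k)=\gamma$ for all $k\ge1$.

In contrast, $z_1\equiv0$, and (11) gives $z_2(k)\to v^\star$. Hence $r_{\rm cl}(\sigma)\ge v^\star-\gamma\ge\gamma^2r^3/3$. This suffices because $r\le\gamma^2r^3/100$.

**Case $\gamma r<10$:** It is enough to obtain $r_{\rm cl}(\sigma)\ge r$. Let $n=1$ and let $f$ be the projection onto $[-r,r]$. Then $\mathbb E|e(k)|\le2r+1\le70r$, since $r\ge1/35$.

Take $x_0=r$ and $w(k)=\pm\sigma$ with independent fair signs, so that $z\equiv r$. The trajectories from $r$ and $-r$ under the same noise merge after a sufficiently long run of equal signs. By symmetry, $\liminf_k\Pr[x(k)\le0]\ge1/2>\delta$. Thus $r_{\rm cl}(\sigma)\ge r$. ∎

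System (12) is analytic, and by (11) its nominal trajectories converge to each other exponentially. The cubic gap therefore occurs even for smooth, incrementally exponentially stable systems.

**Remark 2** (State-affine dynamics). The quadratic term in Corollary 1 is also sharp for $L\in(1,2]$, up to a factor depending on $p$. Take $r\ge1$, $\sigma=1$, and
$$
f(x,u)=\big(0,\ (1-r^{-2})x_2+ux_1\big),\qquad |u|\le\sqrt{L-1}.
$$
For deterministic inputs, orthogonality gives $\mathbb E\|e(k)\|^2\le1+2r^2$, so $r_{\rm ol}(1)\le r\sqrt{3/\delta}$. The noise and policy from the first case above give $e_2(k)\to\sqrt{L-1}\,r^2$.

## V. Closed-loop PRS by variance inflation

Theorem 1 replaces the given sets by a larger ball. The next result keeps the sets, including their shape and their dependence on the input. In return, they must be valid for a larger variance than the actual one.

**Theorem 3.** Let Assumptions 1–2 hold, and suppose that
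$$
s^2\ge53\sqrt L\,R\sigma.\tag{15}
$$
Then the sets $\mathcal R_k$ from Assumption 2 are closed-loop PRS for $\mathcal W_\sigma$.

*Proof.* Fix a causal policy, $w\in\mathcal W_\sigma$, and $k$.

**Part I (a likely event):** Let $T'=\lceil250K^2\rceil$, $t=\max\{k-T',0\}$, and
$$
S=\mathcal E_t(w)+\sum_{j=t}^{k-1}\|w(j)\|^2 .
$$
Then $\mathbb E[S]\le(2T+T')\sigma^2\le277K^2\sigma^2$. By Markov's inequality and (15),
$$
\Pr\big[S>s^2/(10L)\big]\le2770\,\delta LR^2\sigma^2/s^4\le\delta .
$$

**Part II (containment on this event):** Fix a realization with $S\le s^2/(10L)$. From now on, its noise, inputs, and states are deterministic sequences. We show that $x(k)\in\mathcal R_k$. If $t=0$, this follows from Proposition 1a), so assume $k-t=T'$.

For $t\le i\le k$ we have $\mathcal E_i(w)\le S$, so (5) gives $\|x(i)-z(i)\|\le4R$. Let $y$ solve (4) with $d(j)=0$ for $j<t$ and $d(j)=w(j)$ for $t\le j<k$. Proposition 1a) gives $\|y(i)-z(i)\|\le R$. Hence $\|x(i)-y(i)\|\le5R$.

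Drive the system with the same inputs and with the auxiliary noise
$$
\tilde w(j)=b(j)+\varsigma_j\big(x(j+1)-y(j+1)\big),\qquad t\le j<k,
$$
which is zero at all other times. Here $b(j)\sim\mathcal Q(w(j),s/\sqrt2)$. The variable $\varsigma_j$ equals $\pm1$ with probability $\beta=s^2/(100R^2)$ each, and zero otherwise. All these variables are independent, so $\tilde w\in\mathcal W_s$.

Suppose that $b(j)=w(j)$ for all $j$, one $\varsigma_j$ equals $1$, and all others vanish. Then the auxiliary state follows $y$, jumps to $x$, and ends at $x(k)$. Since $T'=\lceil2.5\delta/\beta\rceil$, this event has probability at least
$$
\exp(-1/5)\,T'\beta\,\big(1-2(T'-1)\beta\big)\ge\exp(-1/5)\cdot2.5\,\delta(1-5\delta)>\delta .
$$
By (3), $x(k)\in\mathcal R_k$. ∎

Condition (15) asks that the design standard deviation $s$ exceed a multiple of $\sqrt{R\sigma}$. It can be met whenever $r_{\rm ol}(s)=o(s^2)$ as $s\to\infty$.

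This scaling cannot be improved for $L\in(1,2]$. In the parameter range of Theorem 2, if $s^2<\sqrt{c_p(L-1)}\,R\sigma$, then some system has $r_{\rm ol}(s)\le R<r_{\rm cl}(\sigma)$.

## VI. Discussion

*Origin of the exponent:* An open-loop radius $R$ at unit noise level allows a memory of about $R^2$ steps. It also allows a small disturbance to be amplified to size $R$. Along a fixed input sequence, such amplification must be rare, since otherwise the tube would fail. Feedback can repeat it at a rate of order $L-1$ throughout the memory. The product of these three factors is $(L-1)R^3$.

*Use in SMPC:* Theorems 1 and 3 both provide sets that satisfy Assumptions 3–4 of [1]. Under its remaining hypotheses, [1, Thm. 2] then gives recursive feasibility, chance constraint satisfaction, and a cost bound. No contraction metric is needed for this step.

*Constant contraction metrics:* Under [1, Cor. 1], the dynamics satisfy Assumption 1 with $L=1$ in the coordinates $M^{1/2}x$. In these coordinates, Theorem 1 gives $r_{\rm cl}(\sigma)\le14\,r_{\rm ol}(\sigma)$, however slow the contraction. For this class, covering all causal policies costs only a constant factor.

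*Limitations:* The constants have not been optimized. Assumption 2 concerns all initial states, inputs, and distributions, so finitely many simulations do not establish it. Our results describe what even a perfect open-loop validation can guarantee. We do not treat $p<0.9$. For noise confined to a subspace, the Appendix gives a positive result only for $L=1$.

## VII. Example: SMPC can produce the cubic gap

The policy in Theorem 2 was chosen to be harmful. We now show that ordinary cost minimization can generate it.

At time $k$, the SMPC of [1, Sec. IV] solves
$$
\min_{\mathbf u\in\mathbb U^N}\ \sum_{i=0}^{N-1}\ell(\mathbf x_i,\mathbf u_i)+V_{\rm f}(\mathbf x_N)\quad\text{s.t.}\quad\mathbf z_i\in\bar{\mathbb X}\ \ (0\le i<N),\quad\mathbf z_N\in\mathbb X_{\rm f},\tag{16}
$$
and applies $\mathbf u_0$. Here $\mathbf x$ and $\mathbf z$ are noise-free predictions from $x(k)$ and $z(k)$. We use the tightened set $\bar{\mathbb X}=\{z:\{z\}\oplus\bar R\mathbb B\subseteq\mathbb X\}$. With terminal input zero, the terminal conditions [1, Asm. 5] read
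$$
f(\mathbb X_{\rm f},0)\subseteq\mathbb X_{\rm f}\subseteq\bar{\mathbb X},\qquad V_{\rm f}(f(x,0))\le V_{\rm f}(x)-\ell(x,0)\quad\forall x.\tag{17}
$$

**Theorem 4.** Let $r\ge10$ and $N\ge1$. There exist a smooth system with $n=4$ and $L=3$, an initial state, a half-space $\mathbb X$, a closed set $\mathbb X_{\rm f}$, and quadratic costs $\ell,V_{\rm f}$ that are positive definite about an equilibrium in the interior of $\mathbb X$, such that:

a) $r_{\rm ol}(1)\le142r/\delta$.

b) For every $\bar R\in[0,r^3/20]$, conditions (17) hold and (16) is feasible at all times.

c) For every such $\bar R$ and some i.i.d. noise in $\mathcal W_1$, the closed loop satisfies $\Pr[x(k)\in\mathbb X]=0$ for all sufficiently large $k$.

*Proof.* Take $\theta,\lambda,v^\star$ from Section IV with $\gamma=1$. Let $\mathbb U=[-1,1]$, $x_0=0$, $\mathbb X=\{x:x_4\le0.9v^\star\}$, and
$$
f(x,u)=\big(0,\ \ \theta(x_2-ux_1),\ \ x_1-u/2,\ \ \lambda x_4+(1-\lambda)(v^\star-x_2)\big).
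$$
The Lipschitz constant in $x$ is at most $\sqrt6$. The point $(0,v^\star,0,0)$ is an equilibrium for $u=0$.

**Open-loop tube:** Proposition 3c) bounds the mean norm of $(e_1,e_2)$ by $70r$, and $\mathbb E|e_3(k)|\le2$. Furthermore,
$$
e_4(k)=\sum_{j<k}\lambda^{k-1-j}\big(w_4(j)-(1-\lambda)e_2(j)\big),
$$
so $\mathbb E|e_4(k)|\le71r$. Markov's inequality gives a).

**Feasibility:** Since $z_1\equiv0$, the components $z_2$ and $z_4$ do not depend on the inputs. By (11) and Proposition 3b), $0\le v^\star-z_2(k)\le2\lambda^kv^\star$. With $\lambda\ge0.99$, this gives
$$
z_4(k)\le2v^\star(1-\lambda)k\lambda^{k-1}\le2v^\star\exp(-1)/\lambda\le0.75v^\star .
$$
Let $\mathbb X_{\rm f}$ be the set of states whose nominal trajectory under $u\equiv0$ always satisfies $x_4\le0.8v^\star$. This set is closed and invariant, and it contains every reachable nominal state. It lies in $\bar{\mathbb X}$ because $\bar R\le r^3/20\le0.1v^\star$. Thus every input sequence is feasible in (16).

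**Cost:** By (11), the ratio $(\theta(v)-v^\star)/(v-v^\star)$ lies in $(0,1)$. It tends to $\lambda$ as $v\to v^\star$ and as $|v|\to\infty$. Its supremum $\vartheta$ is therefore less than one. With $\tilde x_2=x_2-v^\star$ and $\mu>0$, define
$$
\ell=x_1^2+x_3^2+\frac{u^2}8+\mu(\tilde x_2^2+x_4^2),\qquad
V_{\rm f}=2x_1^2+x_3^2+\mu\left(\frac{2\tilde x_2^2}{1-\vartheta^2}+\frac{x_4^2}{1-\lambda}\right).
$$
The decrease condition in (17) follows from $|f_2(x,0)-v^\star|\le\vartheta|\tilde x_2|$ and $f_4(x,0)^2\le\lambda x_4^2+(1-\lambda)\tilde x_2^2$. This proves b).

**Closed loop:** The predicted first component vanishes after one step. The part of the objective that depends on $\mathbf u_0$ is therefore
$$
(x_1-\mathbf u_0/2)^2+\mathbf u_0^2/8+\mu h(x,\mathbf u_0),
$$
where $h$ is smooth and independent of $\mu$ and of the later inputs. The first two terms have derivative $-x_1+3\mathbf u_0/4$. For $|x_1|=1$ and $\mathbf u_0\in\mathbb U$, this derivative has the sign of $-x_1$ and magnitude at least $1/4$.

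Choose $\mu$ so small that $\mu|\partial h/\partial\mathbf u_0|<1/4$ on $\mathcal C\times\mathbb U$, where
$$
\mathcal C=\{x:\ |x_1|=1,\ x_2=1,\ |x_3|\le1,\ 0\le x_4\le v^\star\}
$$
is compact. On $\mathcal C$, the SMPC then applies $u=x_1$.

Take $w(k)=(\pm1,0,0,0)$ with independent fair signs. We have $x(1)\in\mathcal C$, and $\theta(0)=1$ keeps the state in $\mathcal C$ thereafter. Consequently, $x_4(k)$ is deterministic and converges to $v^\star-1>0.9v^\star$. This proves c). ∎

For large $r$, the tightening $r^3/20$ exceeds the open-loop radius by an arbitrarily large factor, and the constraint is still violated almost surely. This is consistent with [1], which requires closed-loop PRS, and it shows that this requirement cannot be weakened to open-loop validity. The dynamics here are not globally Lipschitz in $u$, a property that the proof of [1, Thm. 2] uses only for the cost bound.

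## VIII. Conclusion

For Lipschitz systems with additive noise in all directions and $p\ge0.9$, we determined the worst-case growth of a distributionally robust open-loop tube under feedback. At a fixed noise level, the growth is linear for $L=1$. For $L>1$, it is quadratic for state-affine dynamics and cubic in general, and SMPC can itself realize the cubic rate. Sufficient inflation of the design variance removes the need to enlarge the sets. The sharp rate for $L>1$ and noise that controls the state only over several steps remains open.

## Appendix: Noise confined to a subspace

Here the noise in $\mathcal W_s$ and $\mathcal W_\sigma$ is restricted to a subspace $\mathbb G\subseteq\mathbb R^n$, and the radii are defined accordingly.

We call the noise *$(\nu,\kappa)$-controlling* if the following holds for all $a,b$ and all inputs. There are $d(0),\dots,d(\nu-1)\in\mathbb G$, with energy at most $\kappa^2\|a-b\|^2$, that steer (4) from $a$ to $\phi_{\nu,0}(b)$.

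**Proposition 4.** Let $\delta\in(0,0.1]$.

a) If $L=1$, the noise is $(\nu,\kappa)$-controlling with $\kappa>0$, and $r_{\rm ol}(s)\le R$ with $R>0$, then
$$
r_{\rm cl}(\sigma)\le2R+2\sigma\sqrt{\nu\lceil2\kappa^2R^2/s^2\rceil/\delta}.
$$

b) There is a system with $n=3$ and $\dim\mathbb G=1$ that satisfies Assumption 1 and has $r_{\rm ol}(1)<\infty=r_{\rm cl}(1)$.

*Proof.* **Part a):** Proposition 1a) remains valid for disturbances in $\mathbb G$, since $\mathcal Q(d,s)$ is then supported in $\mathbb G$. Let $m=\lceil2\kappa^2R^2/s^2\rceil$ and $\|a-b\|\le2R$. We steer $a$ onto the nominal trajectory from $b$ in $m$ rounds of $\nu$ steps.

Before round $i\in\{0,\dots,m-1\}$, suppose the current points satisfy $\|a_i-b_i\|\le2R(m-i)/m$. Steer $a_i$ onto the nominal trajectory from $a_i+(b_i-a_i)/(m-i)$. This uses energy at most $4\kappa^2R^2/m^2$. Since $L=1$, the distance bound then holds for $i+1$.

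The total energy is at most $2s^2$. By Proposition 1a), the nominal trajectories from $a$ and $b$ are within $R$ at time $\nu m$. Subdivision gives (10) with $\nu m$ in place of $T$ and $1/2$ in place of $1/\sqrt3$. The first case in the proof of Theorem 1, now with $\mathbb E\|\zeta_k\|^2\le\nu m\sigma^2$, gives the claim.

**Part b):** Let $\chi$ be the projection onto $[0,1]$, let $\mathbb U=[-1,1]$, and let the noise act on the first component of
$$
f(x,u)=\big(0,\ \chi(x_2)\chi(ux_1),\ x_2+x_3\big).
$$
For deterministic $u$, the zero mean gives $\mathbb E[\chi(uw_1)]\le\mathbb E|w_1|/2\le1/2$. We have $e_2(0)=e_2(1)=0$. For $k\ge2$, we have $z_2(k)=0$ and $\mathbb E|e_2(k)|\le2^{1-k}$. Hence $\mathbb E\|e(k)\|\le3$, and $r_{\rm ol}(1)\le3/\delta$.

Now take $x_0=(1,1,0)$, independent fair signs $w_1(k)=\pm1$, and $u=\operatorname{sign}x_1$. Then $x_2\equiv1$ and $e_3(k)=k-2$ for $k\ge2$, so $r_{\rm cl}(1)=\infty$. ∎

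Part a) covers the mass-spring-damper chain of [1, Sec. VIII]. That system has a constant contraction metric, and its force noise is controlling with $\nu=2$.
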